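# A SHORT PROOF OF STRONG CONVERGENCE OF A REGULARIZED METHOD FOR MONOTONE INCLUSIONS AND SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split feasibility problems can be solved by finding a common zero of $F+B$ and $G$, where $F$ is $1/\alpha^2$-inverse-strongly monotone on a closed convex subset $C$ of a real Hilbert space, and $B,G$ are maximal monotone with domains in $C$. Assuming that a common zero exists, Yu, Lin and Chuang proved that a regularized forward-backward method converges strongly to the one of least norm when the step size is below $2/(\alpha^2+2)$ and the regularization parameters tend to zero and have infinite sum. We give a short, self-contained proof, valid for every positive step size below $2/\alpha^2$. It rests on one inequality and needs no preliminary bound on the iterates, no asymptotic regularity, no case distinction and no theory of averaged mappings. The convergence theorems for consistent split feasibility and split equilibrium problems follow.

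*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Maximal monotone operator, inverse-strongly monotone mapping, Tikhonov regularization, minimum-norm solution, split feasibility problem.

## 1. Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. For $\alpha>0$, a mapping $F:C\to H$ is *$1/\alpha^2$-inverse-strongly monotone* if
$$\langle Fu-Fw,u-w\rangle\ge \alpha^{-2}\|Fu-Fw\|^2\qquad(u,w\in C).$$
A mapping $S:H\to H$ is *firmly nonexpansive* if $\|Su-Sw\|^2\le\langle Su-Sw,u-w\rangle$ for all $u,w$. This holds for $S$ exactly when it holds for $I-S$. We write $Fix(S)$ for the set of fixed points of $S$.

A set-valued operator $B$ on $H$ is *monotone* if $\langle a-b,y-z\rangle\ge0$ whenever $a\in By$ and $b\in Bz$. It is *maximal monotone* if, in addition, it has no proper monotone extension. For maximal monotone $B,G$ and $\rho,r>0$, we denote the resolvents by $J_\rho=(I+\rho B)^{-1}$ and $T_r=(I+rG)^{-1}$.

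In 2014, Yu, Lin and Chuang obtained the following result.

**Theorem 1.1** ([14, Theorem 3.1]). *Let $F:C\to H$ be $1/\alpha^2$-inverse-strongly monotone, and let $B,G$ be maximal monotone operators with domains in $C$. Suppose that*
$$\Omega:=(F+B)^{-1}0\cap G^{-1}0\neq\emptyset .$$
*Let $r>0$ and $0<\rho<2/(\alpha^2+2)$, and let $\beta_n\in(0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=J_\rho\big(I-\rho(F+\beta_nI)\big)T_rx_n \tag{1.1}$$
*converges strongly to $P_\Omega(0)$, the point of $\Omega$ of least norm.*

Their motivation was the split feasibility problem of Censor and Elfving [4], for which Byrne [3] introduced the CQ algorithm. Given closed convex subsets $C$ and $Q$ of Hilbert spaces $H_1$ and $H_2$, and a bounded linear operator $A:H_1\to H_2$, this problem reads:

(**SFP**) Find $x\in C$ with $Ax\in Q$.

From Theorem 1.1 they derived a method for a more general problem, in which $B,G$ act on $H_1$ and $S:H_2\to H_2$ is firmly nonexpansive:

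(**GSFP**) Find $x\in B^{-1}0\cap G^{-1}0$ with $Ax\in Fix(S)$.

The proof of Theorem 1.1 in [14] first bounds the iterates. It then decomposes the iteration into averaged mappings and uses Suzuki's lemma [10] to get $x_{n+1}-x_n\to0$. Weak cluster points are identified by demiclosedness and a theorem on fixed points of compositions. Finally, the variational characterization of $P_\Omega$ and a lemma on real sequences are applied to a recursion of the form
$$\|x_{n+1}-p\|^2\le(1-t_n)\|x_n-p\|^2+2t_n\langle -p,x_{n+1}-p\rangle,\qquad p=P_\Omega(0).\tag{1.2}$$

For related Halpern-type methods there are two ways to avoid Suzuki's lemma. Saejung [9] and Aoyama, Kimura and Kohsaka [1] use Maingé's lemma [7], which brings a division into two cases. Alternatively, one can keep the negative residual term, divide it by $t_n$, and count it as part of the perturbation; see, for example, Yao, Postolache and Liou [13]. This second device is the closest to our argument, and we use it. Both approaches work with an inner product as in (1.2), and both begin by bounding the iterates.

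In this paper we replace (1.2) by
$$\|x_{n+1}-p\|^2\le(1-t_n)\|x_n-p\|^2+t_n\Big(\|p\|^2-\|x_{n+1}\|^2-\frac{cR_n}{t_n}\Big),$$
where $c>0$ and $R_n$ is a sum of squared residuals. At the indices where the last bracket exceeds a given $\varepsilon>0$, the iterates are automatically bounded, nearly solve the problem, and have norm smaller than $\|p\|$ by a fixed amount. There can be only finitely many such indices, and convergence follows. None of the auxiliary results named above is invoked. The only demiclosedness needed comes from the same elementary estimate as the recursion, and even the convexity of $\Omega$ is not used.

The term $\|p\|^2-\|x\|^2$ is familiar from continuous-time Tikhonov regularization; see Cominetti, Peypouquet and Sorin [5]. In that setting, the automatic boundedness of the points where it is positive is used, for instance, by Li, He and Xiao [6, proof of Theorem 3.3]. Our contribution is to obtain this term for the explicit scheme (1.1) and to combine it with the residual, so that the preparatory steps disappear.

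## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use only the following standard facts.

- Resolvents of maximal monotone operators are single-valued and defined on all of $H$ (Minty [8]).
- Bounded sequences have weakly convergent subsequences, and closed convex sets, in particular closed balls, are weakly closed.
- If $a_k\to a$ and $b_k\rightharpoonup b$, then $\langle a_k,b_k\rangle\to\langle a,b\rangle$.

In this section $C,F,B,G,\Omega$ are as in Theorem 1.1. The first lemma is the usual three-point estimate for forward-backward steps. The second is a form of the demiclosedness principle (compare [2]). We prove both.

**Lemma 2.1.** *If $u,w\in C$, $f\in Fu+By$ and $f'\in Fw+Bz$, then*
$$\langle f-f',y-z\rangle\ge-\frac{\alpha^2}{4}\|(u-y)-(w-z)\|^2 .$$

*Proof.* Put $h=Fu-Fw$ and $d=(u-y)-(w-z)$. Since $B$ is monotone,
$$\langle f-f',y-z\rangle\ge\langle h,y-z\rangle=\langle h,u-w\rangle-\langle h,d\rangle\ge\frac{\|h\|^2}{\alpha^2}-\|h\|\|d\|\ge-\frac{\alpha^2}{4}\|d\|^2.\qquad\square$$

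**Lemma 2.2.** *Let $u_k\in C$, $f_k\in Fu_k+By_k$ and $g_k\in Gu_k$. If $f_k\to0$, $g_k\to0$, $u_k-y_k\to0$ and $y_k\rightharpoonup w$, then $w\in\Omega$.*

*Proof.* We have $u_k\rightharpoonup w$, so $w\in C$. For $b\in Ga$, the inequality $\langle g_k-b,u_k-a\rangle\ge0$ gives $\langle 0-b,w-a\rangle\ge0$ in the limit. By maximality, $0\in Gw$.

Next let $z=J_{\alpha^{-2}}(w-\alpha^{-2}Fw)$, so that $f':=\alpha^2(w-z)\in Fw+Bz$. Apply Lemma 2.1 to $f_k$ and $f'$, and let $k\to\infty$:
$$-\alpha^2\|w-z\|^2\ge-\frac{\alpha^2}{4}\|w-z\|^2 .$$
Hence $z=w$, and $0=f'\in Fw+Bw$. $\square$

## 3. Main results

Since $2/(\alpha^2+2)<2/\alpha^2$, the following theorem contains Theorem 1.1.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$ be $1/\alpha^2$-inverse-strongly monotone, where $\alpha>0$. Let $B,G$ be maximal monotone operators with domains in $C$ such that $\Omega=(F+B)^{-1}0\cap G^{-1}0\ne\emptyset$. Assume that:*

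(i) *$0<\rho<2/\alpha^2$ and $r>0$;*

(ii) *$\beta_n>0$, $\beta_n\to0$ and $\sum_{n=1}^\infty\beta_n=\infty$.*

*Then, for every $x_1\in H$, the sequence (1.1) converges strongly to $P_\Omega(0)$, the unique point of $\Omega$ of least norm.*

*Proof.* Lemma 2.2, with $u_k=y_k$ and $f_k=g_k=0$, shows that $\Omega$ is weakly sequentially closed. So $\Omega$ has a point $p$ of least norm. We show that $x_n\to p$, which also proves that $p$ is unique.

Put $u_n=T_rx_n\in C$ and $t_n=\rho\beta_n$, and define $c>0$ by $\rho\alpha^2/2=1-2c$. After discarding finitely many terms, we may assume that $t_n\le c$. By the definition of the resolvents,
$$g_n:=\frac{x_n-u_n}{r}\in Gu_n,\qquad f_n:=\frac{u_n-x_{n+1}-t_nu_n}{\rho}\in Fu_n+Bx_{n+1}.\tag{3.1}$$

Fix $n$ and write $x,u,y,t$ for $x_n,u_n,x_{n+1},t_n$. Apply Lemma 2.1 with $f=f_n$, $w=z=p$ and $f'=0$, and multiply by $2\rho$:
$$2\langle u-y,y-p\rangle-2t\langle u,y-p\rangle\ge-(1-2c)\|u-y\|^2 .$$
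Substituting the identities
$$\begin{aligned}
2\langle u-y,y-p\rangle&=\|u-p\|^2-\|u-y\|^2-\|y-p\|^2,\\
2\langle u,y-p\rangle&=\|u-p\|^2-\|u-y\|^2+\|y\|^2-\|p\|^2,
\end{aligned}$$
we get
$$\|y-p\|^2\le(1-t)\|u-p\|^2-(2c-t)\|u-y\|^2+t\big(\|p\|^2-\|y\|^2\big).$$
Monotonicity of $G$ gives $\langle x-u,u-p\rangle\ge0$, that is, $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$. Also $1-t\ge2c-t\ge c$. Therefore, with $R_n=\|x_n-u_n\|^2+\|u_n-x_{n+1}\|^2$,
$$\|x_{n+1}-p\|^2\le(1-t_n)\|x_n-p\|^2+t_ns_n,\qquad s_n:=\|p\|^2-\|x_{n+1}\|^2-\frac{cR_n}{t_n}.\tag{3.2}$$

Let $\varepsilon>0$, and suppose that $s_n>\varepsilon$ for infinitely many $n$. Along these indices,
$$\|x_{n+1}\|^2\le\|p\|^2-\varepsilon\qquad\text{and}\qquad cR_n\le t_n\|p\|^2\to0 .$$
So, along them, $x_{n+1}$ and $u_n$ are bounded, $u_n-x_{n+1}\to0$, and $f_n,g_n\to0$ by (3.1). By Lemma 2.2, a weak cluster point $w$ of these $x_{n+1}$ lies in $\Omega$. But $\|w\|^2\le\|p\|^2-\varepsilon$, contrary to the choice of $p$.

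Hence there is $N$ such that $s_n\le\varepsilon$ for all $n\ge N$. For such $n$, (3.2) gives
$$\|x_{n+1}-p\|^2-\varepsilon\le(1-t_n)\big(\|x_n-p\|^2-\varepsilon\big)\le\dots\le\|x_N-p\|^2\prod_{k=N}^n(1-t_k).$$
The product tends to $0$ because $\sum t_k=\infty$. Thus $\limsup_n\|x_n-p\|^2\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. $\square$

The last paragraph is the standard argument for recursions of this type; see [12].

We turn to (**GSFP**). The next theorem contains [14, Theorem 3.3], where $\rho<2/(\|A\|^2+2)$ is assumed.

**Theorem 3.2.** *Let $H_1,H_2$ be real Hilbert spaces, $B,G$ maximal monotone operators on $H_1$, $A:H_1\to H_2$ a bounded linear operator, and $S:H_2\to H_2$ firmly nonexpansive. Suppose that the solution set $\Gamma$ of* (**GSFP**) *is nonempty. Let $\rho,r>0$ with $\rho\|A\|^2<2$, and let $\{\beta_n\}$ satisfy condition* (ii) *of Theorem 3.1. Then, for every $x_1\in H_1$, the sequence*
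$$x_{n+1}=J_\rho\big((1-\rho\beta_n)I-\rho A^*(I-S)A\big)T_rx_n$$
*converges strongly to $P_\Gamma(0)$.*

*Proof.* Put $U=I-S$ and $F=A^*UA$. Choose $\alpha>\|A\|$ with $\rho\alpha^2<2$. Since $U$ is firmly nonexpansive,
$$\langle Fx-Fw,x-w\rangle\ge\|UAx-UAw\|^2\ge\alpha^{-2}\|Fx-Fw\|^2\qquad(x,w\in H_1).\tag{3.3}$$
By Theorem 3.1 with $C=H_1$, it suffices to show that $\Omega=\Gamma$.

As $F$ vanishes on $\Gamma$, we have $\Gamma\subset\Omega$. Conversely, let $x\in\Omega$ and pick $w\in\Gamma$. Then $-Fx\in Bx$, $0\in Bw$ and $UAw=0$. Monotonicity of $B$ and (3.3) give
$$0\ge\langle Fx,x-w\rangle\ge\|UAx\|^2 .$$
Thus $Ax\in Fix(S)$ and $Fx=0$. It follows that $0\in Bx$, so $x\in\Gamma$. $\square$

**Remark 3.3.** (i) The bound on $\rho$ in Theorem 3.1 cannot be relaxed. Take $H=C=\mathbb R$, $B=G=0$ and $F=\alpha^2I$. Then $\Omega=\{0\}$ and $x_{n+1}=(1-\rho\alpha^2-\rho\beta_n)x_n$. If $\rho\ge2/\alpha^2$, then $|x_n|$ is nondecreasing.

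(ii) The proof never compares two different steps of the iteration. It therefore also applies to variable parameters with $0<a\le\rho_n\le b<2/\alpha^2$ and $r_n\ge a$. One takes $t_n=\rho_n\beta_n$ and defines $c$ by $b\alpha^2/2=1-2c$. The lower bounds serve only to give $\sum t_n=\infty$, and $f_n,g_n\to0$ along the exceptional indices.

## 4. Application

Let $K$ be a nonempty closed convex subset of $H$. Consider a bifunction $\phi:K\times K\to\mathbb R$ such that, for all $x,y,z\in K$:

- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(\phi)=\{x\in K:\phi(x,y)\ge0\text{ for all }y\in K\}$. The following known result serves only to restate equilibrium problems in the terms of Section 3.

**Lemma 4.1** ([11]). *If $\phi$ satisfies* (A1)–(A4), *then there is a maximal monotone operator $M_\phi$ on $H$ with $M_\phi^{-1}0=EP(\phi)$ and with the following property. For $s>0$ and $x\in H$, the point $T_s^\phi x:=(I+sM_\phi)^{-1}x$ is the unique $z\in K$ such that*
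$$\phi(z,y)+\tfrac1s\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in K.$$

**Theorem 4.2.** *Let $C_1,C_2\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $\phi_1,\phi_2,\phi_3$ satisfy* (A1)–(A4) *on $C_1,C_2,Q$, respectively. Let $A:H_1\to H_2$ be bounded and linear, and suppose that*
$$\Gamma=\{x\in EP(\phi_1)\cap EP(\phi_2):Ax\in EP(\phi_3)\}\neq\emptyset .$$
*Let $\rho,r,s>0$ with $\rho\|A\|^2<2$, and let $\{\beta_n\}$ satisfy condition* (ii) *of Theorem 3.1. Then, for every $x_1\in H_1$, the sequence*
$$x_{n+1}=T^{\phi_1}_\rho\big((1-\rho\beta_n)I-\rho A^*(I-T^{\phi_3}_s)A\big)T_r^{\phi_2}x_n$$
*converges strongly to $P_\Gamma(0)$.*

*Proof.* As a resolvent of $M_{\phi_3}$, the mapping $S=T_s^{\phi_3}$ is firmly nonexpansive, and $Fix(S)=EP(\phi_3)$. Apply Theorem 3.2 with $B=M_{\phi_1}$ and $G=M_{\phi_2}$. $\square$

**Remark 4.3.** For the zero bifunction on $K$, we have $EP(0)=K$, and $T_s^0$ is the metric projection $P_K$. Taking some of the $\phi_i$ to be zero gives the remaining applications in [14, Section 4]. In particular, take all three to be zero, with $C_1=C$ and $C_2=H_1$. If (**SFP**) has a solution and $\rho,\beta_n$ are as in Theorem 4.2, then
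$$x_{n+1}=P_C\big((1-\rho\beta_n)x_n-\rho A^*(I-P_Q)Ax_n\big)$$
converges strongly to the solution of least norm.
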